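\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Benefits from Superposed Hawkes Processes via a Harmonic Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Luo, Chen and Carin gave a condition under which superposing Hawkes processes tightens the excess risk bound of least squares.
Their argument rests on a general bound for linear prediction that comes from online learning.
We prove the theorem without any such bound.
In dimension $D$, the weighted residual of the $i$-th event has mean square of order at most $\min\{1,D/i\}$, so the logarithm in the theorem is a harmonic sum.
For the losses of the original statement, the proof is one application of optional stopping.
Doob's inequality and the triangle inequality extend it to the risk on new sequences.
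Boundedness of the samples, a premise of the original proof, is enforced by capping the weights.
\end{abstract}

\section{Introduction}
Given $M$ independent Hawkes processes with a common infectivity matrix, one can fit them jointly, or add their counting processes and fit a single model to the sum.
The main theorem of \citet[Theorem~3.2]{xu18} compares excess risk bounds for these two strategies.
Its proof regards the events as samples of a regression problem, uses a law of large numbers to argue that the labels are bounded, and quotes a distribution-free bound for linear predictors.
Behind that bound stand the regret analysis of an online forecaster and an online-to-batch conversion.
These require independent samples, and their output is not the least squares estimator.
\emph{Does the theorem need a general result on linear prediction at all?}

We show that it does not.
The labels are running averages $N_d(t)/t$, so their noise dies out along the sequence.
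As a result, the loss of the true parameter is already as small as the claimed bound on the excess risk, and the theorem follows in a few lines (Section~\ref{sec:main}).
If risk is measured on new sequences, we need one more observation: the whole loss surface is close to a deterministic one (Section~\ref{sec:new}).
Both arguments apply to the least squares estimator itself and to dependent events.
They use only textbook facts about martingales, and they give bounds of smaller order than the original ones.

\section{Related work}
\subsection{Hawkes processes and their superposition}
Hawkes processes were introduced by \citet{hawkes71}.
Their closure under superposition is implicit in the cluster representation of \citet{hawkes74}.
The closest work is that of \citet{xu18}, to whom the two losses and the comparison theorem are due; they take their law of large numbers from \citet{zhu13}.
A likelihood version of the comparison appears in \citet{xu18b}.
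\citet{bacry13} proved limit theorems by writing a centered Hawkes process as a martingale plus a convolution of itself.
Our Lemma~\ref{lem} combines their representation with a maximal inequality of the type of \citet{hajek55}.

\subsection{Risk bounds for linear predictors}
The bound used by \citet{xu18} is quoted from \citet{shamir15}.
It is obtained there from the forecaster of \citet{vovk01} and \citet{azoury01} by the conversion of \citet{cesa04}.
Shamir conjectured that constrained least squares attains the optimal distribution-free rate, and \citet{vz23} disproved this.
Leave-one-out arguments give shorter proofs of sharper distribution-free bounds \citep{forster02,mvz21}, but again for independent samples and nonlinear predictors.
For dependent data, \citet{ziemann22} combine the basic inequality of least squares with a lower isometry estimate, which they prove by concentration and covering.
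Section~\ref{sec:new} follows the same familiar plan of comparing an empirical norm with a deterministic one.
Here the comparison needs no covering, mixing or Gram matrices.

\section{Excess Risk under Superposition}
\subsection{Learning Hawkes processes by weighted least squares}
We write $\|\cdot\|$ for Euclidean and spectral norms, and $a\vee b=\max\{a,b\}$.
Let $\kappa\ge0$ be the decay kernel on $(0,\infty)$, and scale the infectivity matrix so that $\int\kappa=1$.
A stationary $D$-dimensional Hawkes process $N\sim HP(\mu^*,A^*)$, indexed by $t\in\mathbb R$ with $N(0)=0$, has intensity
\[
\lambda(t)=\mu^*+A^*\int_{(-\infty,t)}\kappa(t-u)\,dN(u).
\]
The parameters are nonnegative, $\mu^*\ne0$, and $A^*$ has spectral radius below $1$.
The mean rate $\nu=\E\lambda(t)$ is finite and solves $\nu=\mu^*+A^*\nu$.
By Fubini's theorem, $\int_0^t\lambda=\mu^*t+A^*G(t)$, where
\[
G=KN,\qquad (Kf)(t)=\int_0^\infty\kappa(u)\,[f(t-u)-f(-u)]\,du .
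\]
Thus $N(t)$ supplies the labels and $(t,G(t))$ the features.
The features are computed from all the history that enters the intensity.

Put $Z(t)=N(t)-\mu^*t-A^*G(t)$.
We use the standard facts that, for $t\ge0$, each $Z_d$ is a square-integrable martingale, and that $Z_d^2-N_d$ and $Z_dZ_{d'}$ ($d\ne d'$) are martingales \citep{bremaud81}.

Let $(t_i,d_i)$ be the time and type of the $i$-th event after $0$.
A candidate $\theta=(\mu,A)$ has weighted residuals
\[
r_i(\theta)=w_i\,[N(t_i)-\mu t_i-AG(t_i)]_{d_i}.
\]
\citet{xu18} take $w_i=1/t_i$ and treat the rescaled samples as bounded by some $Y$ of the order of the exogenous intensity.
We make this premise exact by setting
\begin{equation}\label{weight}
w_i=1\Big/\max\Bigl\{t_i,\ \frac{\|N(t_i)\|}{Y},\ \frac{\|G(t_i)\|}{Y}\Bigr\}.
\end{equation}
This equals $1/t_i$ whenever $N(t_i)/t_i$ and $G(t_i)/t_i$ have norm at most $Y$.
The uncapped weights are treated in Section~\ref{sec:cost}.

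The original proof also absorbs the margin of stationarity into its constants.
We record the margin by a number $\gamma\ge1$ such that
\begin{equation}\label{gamma}
\sum_{\ell\ge0}\|(A^*)^\ell\|^{1/2}\le\sqrt\gamma,
\qquad 1+\|A\|\le\gamma\ \text{ for every candidate }A.
\end{equation}
Such a $\gamma$ exists for every stationary process and every bounded set of candidates.
If the true and candidate matrices have norm at most $\rho<1$, then $\gamma=(1-\sqrt\rho)^{-2}$ works in every dimension.

\subsection{Benefits from vanishing noise}\label{sec:main}
We first recall why the sum can be fitted by one model \citep[Theorem~3.1]{xu18}.

\begin{theorem}\label{thm:sum}
If $N^m\sim HP(\mu^m,A^*)$, $m=1,\dots,M$, are independent and stationary, then $\sum_mN^m$ is a stationary $HP(\sum_m\mu^m,A^*)$.
\end{theorem}
\begin{proof}
By independence, the processes are jointly stationary, have no common events, and keep their intensities in the joint filtration.
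Hence the intensities add.
Their sum has the required form because $\lambda$ is linear in the pair (exogenous intensity, counting process).
\end{proof}

Suppose that $\|\mu^m\|^2\le B_\mu$ for all $m$.
The two strategies are as follows.
\begin{itemize}
\item \emph{Multi.}
Take the first $I$ events of each $N^m$, with $Y=2\gamma\sqrt{B_\mu}$.
A candidate consists of one matrix and $M$ exogenous vectors, each of norm at most $\sqrt{B_\mu}$.
With $r$ the vector of all $MI$ residuals, the loss is $R_{multi}=\|r\|^2/(MI)$.
\item \emph{Super.}
Take the first $MI$ events of $\sum_mN^m$, with $Y=2\gamma M\sqrt{B_\mu}$.
A candidate consists of one matrix and one exogenous vector of norm at most $M\sqrt{B_\mu}$.
The loss is $R_{super}=\|r/M\|^2/(MI)$.
\end{itemize}
In each case $\hat\theta$ is a measurable minimizer of the loss over a set of candidates containing the truth $\theta^*$.
Any further constraint satisfied by $\theta^*$ may be imposed.
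We write $\bar R(\theta)$ for the expected loss of $\theta$ on an independent copy of the data.

Let $B_A$ and $B_{\Sigma\mu}$ be upper bounds for $\|\mathrm{vec}(A^*)\|^2$ and $\|\sum_m\mu^m\|^2$.
Put $g(C)=C\log(1+MI/C)$, which increases with $C$ because $\log(1+x)\ge x/(1+x)$.
The two bounds compared by \citet{xu18} are, up to a common constant,
\[
U_{multi}=\frac{B_A+MB_\mu+B_\mu\,g(D(M+D))}{MI},\qquad
U_{super}=\frac{B_A+B_{\Sigma\mu}+B_\mu\,g(D(1+D))}{MI}.
\]
Their statement is written with the losses $R$, while the bound they quote concerns the risk on new data.
We prove the theorem in both senses.

\begin{theorem}\label{thm:main}
Consider $M$ independent stationary Hawkes processes as above.
Let $\bullet\in\{multi,super\}$, $C_{multi}=MD$ and $C_{super}=D$.
There is a constant $c$, depending only on $\gamma$, such that for all $M,I,D\ge1$,
\begin{align}
\E\bigl|R_\bullet(\hat\theta_\bullet)-R_\bullet(\theta^*_\bullet)\bigr|
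&\le c\,\frac{B_\mu\,g(C_\bullet)}{MI}\le c\,U_\bullet,\tag{a}\\
\E\bigl|\bar R_\bullet(\hat\theta_\bullet)-\bar R_\bullet(\theta^*_\bullet)\bigr|
&\le c\,\frac{B_\mu\,g(C_\bullet)}{MI}\le c\,U_\bullet.\tag{b}
\end{align}
Moreover, $U_{super}\le U_{multi}$ exactly when
\begin{equation}\label{cond}
B_{\Sigma\mu}\le MB_\mu+B_\mu\,g(D(M+D))-B_\mu\,g(D(1+D)).
\end{equation}
\end{theorem}

\begin{proof}[Proof of (a) and of the comparison]
Consider one process observed for $n$ events.
Stopping the martingale $\|Z\|^2-\sum_dN_d$ at $\min\{t_i,t\}$ and letting $t\to\infty$ gives $\E\|Z(t_i)\|^2\le i$, by Fatou's lemma.
The entries of $N(t_i)$ are nonnegative integers with sum $i$, so $\|N(t_i)\|^2\ge i\vee(i^2/D)$.
Since $|r_i(\theta^*)|\le Y\|Z(t_i)\|/\|N(t_i)\|$, we get
\begin{equation}\label{harm}
\E\|r(\theta^*)\|^2\le Y^2H_n,\qquad
H_n:=\sum_{i=1}^n\min\Bigl\{1,\frac Di\Bigr\}
\le\sum_{i=1}^n\frac{2D}{D+i}\le2D\log\Bigl(1+\frac nD\Bigr).
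\end{equation}
For \emph{multi}, add \eqref{harm} over the $M$ processes with $n=I$, and note that $MH_I\le2g(MD)$.
For \emph{super}, apply it to the sum (Theorem~\ref{thm:sum}) with $n=MI$, and note that $H_{MI}\le2g(D)$.
In both cases
\[
\E R_\bullet(\theta^*_\bullet)\le8\gamma^2B_\mu\,g(C_\bullet)/(MI).
\]
As $0\le R_\bullet(\hat\theta_\bullet)\le R_\bullet(\theta^*_\bullet)$, the first inequality of (a) holds with $c=8\gamma^2$.
The second holds because $g$ increases.
Finally, \eqref{cond} is a rearrangement of $U_{super}\le U_{multi}$.
\end{proof}

\subsection{Benefits on new sequences}\label{sec:new}
For (b), we need a rate for the convergence of $N(t)/t$ and $G(t)/t$ to $\nu$.

\begin{lemma}\label{lem}
For $s>0$ and a real process $f$, let $[f]_s^2=\E\sup_{t\ge0}f(t)^2/(t\vee s)^2$.
Then for every type $d$,
\[
[G_d-\nu_dt]_s^2\le[N_d-\nu_dt]_s^2\le16\gamma\nu_d/s .
\]
\end{lemma}
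\begin{proof}
By right-continuity we may take all suprema over rational $t$.
Write $A=A^*$ and $V(t)=N(t)-\nu t$.
If $f(0)=0$ and $f$ has stationary increments, then $Kf$ has the same two properties and is an average of processes distributed as $f$.
So $[Kf]_s\le[f]_s$ by Minkowski's inequality.
Since $G-\nu t=KV$, this gives the first inequality.

From $\nu=\mu^*+A\nu$ we have $V=Z+AKV$, and iterating gives
\[
V=\sum_{\ell\ge0}K^\ell A^\ell Z .
\]
The series converges in $L^1$ for each $t\ge0$, because the remainder satisfies $\E|A^\ell K^\ell V(t)|\le2tA^\ell\nu\to0$ coordinatewise.
The entries of $A^\ell$ lie in $[0,\|A^\ell\|]$, and $A^\ell\nu\le\nu$.
Hence the martingale $X=(A^\ell Z)_d$ satisfies
\[
\E X(t)^2=t\sum_j(A^\ell)_{dj}^2\,\nu_j\le t\,\|A^\ell\|\,\nu_d .
\]
Split the time axis at $2s,4s,8s,\dots$ and apply Doob's inequality $\E\sup_{u\le t}X(u)^2\le4\E X(t)^2$:
\[
[X]_s^2\le\sum_{k\ge0}\frac{4\,\E X(2^{k+1}s)^2}{(2^ks)^2}\le\frac{16\|A^\ell\|\nu_d}{s}.
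\]
Therefore $[V_d]_s\le4\sqrt{\nu_d/s}\,\sum_\ell\|A^\ell\|^{1/2}$, and \eqref{gamma} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Again consider one process observed for $n$ events, and put $b=b(\theta)=\nu-\mu-A\nu$.
In both strategies the true and candidate exogenous vectors have norm at most $Y/(2\gamma)$.
By \eqref{gamma} and $\nu=\sum_\ell(A^*)^\ell\mu^*$,
\[
\|\nu\|\le Y/2,\qquad\|b(\theta)\|\le\gamma Y,\qquad b(\theta^*)=0 .
\]

\emph{Step 1: each residual is close to a coordinate of $b$.}
Let
\[
\eta_i=w_i\max\{\|N(t_i)-\nu t_i\|,\ \|G(t_i)-\nu t_i\|\}.
\]
The identity $N-\mu t-AG=tb+(N-\nu t)-A(G-\nu t)$ gives $|r_i-w_it_ib_{d_i}|\le\gamma\eta_i$.
Always $w_it_i\le1$.
If $w_it_i<1$, then $w_iN(t_i)$ or $w_iG(t_i)$ has norm $Y$, so $\eta_i\ge Y/2$ and $|b_{d_i}|\le2\gamma\eta_i$.
In either case,
\begin{equation}\label{step1}
|r_i(\theta)-b_{d_i}(\theta)|\le3\gamma\eta_i .
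\end{equation}
We have $1/w_i\ge t_i\vee s$ for $s=i/(Y\sqrt D)$.
So Lemma~\ref{lem} gives $\E\eta_i^2\le32\gamma\|\nu\|_1/s\le16\gamma Y^2D/i$.
Also $\eta_i\le3Y/2$ by \eqref{weight}.
Hence $\E\|\eta\|^2\le16\gamma Y^2H_n$.

\emph{Step 2: each type occurs about as often as expected.}
Types with $\nu_d=0$ never occur, and we omit them from the sums below.
Let $T=n/\|\nu\|_1$ and
\[
h^2=\sum_d\Bigl(\sqrt{N_d(t_n)}-\sqrt{\nu_dT}\Bigr)^2,\qquad
\xi=\sum_d\frac{(N_d(t_n)-\nu_dt_n)^2}{\nu_d\,(t_n\vee T)^2}.
\]
Lemma~\ref{lem} gives $\E\xi\le16\gamma D/T$.
Expand the squares in $\xi$ around $\nu_dT$.
The cross term vanishes because $\sum_d(N_d(t_n)-\nu_dT)=0$.
Using also $(\sqrt x-\sqrt y)^2\le(x-y)^2/y$, we obtain
\[
Th^2+\|\nu\|_1(t_n-T)^2\le\xi\,(t_n\vee T)^2\le2\xi T^2+2\xi(t_n-T)^2 .
\]
If $2\xi\le\|\nu\|_1$, this gives $h^2\le2T\xi$.
Otherwise the trivial bound $h^2\le2n=2T\|\nu\|_1$ gives $h^2\le4T\xi$.
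Hence $\E h^2\le\min\{2n,64\gamma D\}\le64\gamma H_n$.

\emph{Step 3: the triangle inequality.}
The function $F(\theta)=(\sum_d\nu_dT\,b_d(\theta)^2)^{1/2}$ is deterministic, and $F(\theta^*)=0$.
Since $\sum_{i\le n}b_{d_i}^2=\sum_dN_d(t_n)b_d^2$ and $|b_d|\le\gamma Y$, \eqref{step1} yields, for all candidates at once,
\begin{equation}\label{unif}
\bigl|\,\|r(\theta)\|-F(\theta)\bigr|\le\varepsilon,
\end{equation}
where $\varepsilon=3\gamma\|\eta\|+\gamma Yh$.
By Steps 1 and 2, $\E\varepsilon^2\le416\gamma^3Y^2H_n$.
For \emph{multi}, \eqref{unif} remains true for the full residual vector once $F^2$ and $\varepsilon^2$ are summed over the $M$ processes.
Marking an independent copy of the data by primes, we have $\|r'(\theta^*)\|\le\varepsilon'$ and
\[
\|r'(\hat\theta)\|\le F(\hat\theta)+\varepsilon'
\le\|r(\hat\theta)\|+\varepsilon+\varepsilon'
\le\|r(\theta^*)\|+\varepsilon+\varepsilon'
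\le2\varepsilon+\varepsilon' .
\]
Thus $\E\|r'(\hat\theta)\|^2+\E\|r'(\theta^*)\|^2\le10\,\E\varepsilon^2$.
Each process contributes at most $4160\gamma^3$ times the bound $Y^2H_n$ of \eqref{harm}.
Normalizing as in (a) proves (b) with $c=8\cdot4160\,\gamma^5$.
\end{proof}

\subsection{The scope of the benefits}\label{sec:cost}
\emph{The cap.}
With the uncapped weights $1/t_i$, the one-sided bounds $\E[R_\bullet(\hat\theta_\bullet)-R_\bullet(\theta_\bullet^*)]\le U_\bullet$ of the original statement still hold, simply because a minimizer makes the difference nonpositive.
On new sequences, however, no finite bound holds without a boundedness premise.
Take $D=M=1$, $A=A^*=0$, $\mu^*=1$ and candidates $\mu\in[0,1]$.
Then $\hat\mu=\min\{1,I^{-1}\sum_ii/t_i\}$ is below $1$ with positive probability.
Its excess loss on a new sequence is
\[
\frac{1-\hat\mu}{I}\sum_{i=1}^I\Bigl(\frac{2i}{t_i'}-\hat\mu-1\Bigr),
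\]
which has infinite mean because $t_1'$ is exponential.
The cap \eqref{weight} removes this divergence at little cost.
By Step 1, a capped event has $\eta_i\ge Y/2$, so on average at most $64\gamma H_n$ of the $n$ weights are changed.

\emph{What is compared.}
Like the original statement, Theorem~\ref{thm:main} orders two upper bounds and does not order the excess risks themselves.
The sharper bounds in the middle of (a) and (b) favor superposition even without \eqref{cond}, since $g(D)\le g(MD)$.
They do not by themselves show that $A^*$ is estimated well.
Indeed, the Poisson model $(\mu,A)=(\nu,0)$ also has $b=0$, and the proof of \eqref{unif} shows that its risk obeys the same bound.

\section{Conclusions and Future Work}
The comparison theorem of \citet{xu18} follows from the decay of the weighted residuals, with no appeal to online learning or to distribution-free regression.
Optional stopping proves it for the observed losses, and Doob's inequality carries it to new sequences.
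The proof also shows that these bounds are met by any model with the correct mean rates and a bounded infectivity matrix.
Deciding when superposition improves the estimate of that matrix will therefore require a finer analysis.

\end{document}
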